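# Large-Scale Tensor Trace-Ratio Problem: Convergent Error Bounds and the Optimal Cost of the Truncated Closed-Form Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu compute a rank-$r$ truncation of their closed-form solution to the tensor trace-ratio problem by a randomized t-SVD. Their main theorem estimates the angle between the computed and the exact subspace, but the estimate does not tend to zero with the number of iterations, and it omits a necessary dependence on the labels. This paper makes two contributions. First, we prove a corrected and geometrically convergent bound for the same algorithm. Second, we determine how cheaply any algorithm can reach an angle $\varepsilon=e^{-L}$ when the truncation is specified by a cutoff with relative gap $g$. For $d+1$ classes and polynomially small $\varepsilon$, every randomized algorithm needs $\Omega\big(r+\sqrt{dL(r+dL)/g}\big)$ products with the data. A deterministic algorithm attains this order when $d$ is bounded, and a randomized one attains it up to one logarithmic factor for all $d$. Up to logarithms, the cost is thus $r+\sqrt{rd/g}$, compared with $r/g$ for the algorithm of Li and Wu and $r/\sqrt g$ for a Krylov SVD.

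**Mathematics Subject Classification (2020)** 65F15 · 65F20 · 68Q17

## 1 Introduction

Multilinear discriminant analysis looks for a projection of tensor data that maximizes a ratio of scatter traces. Extending the matrix result of Shi and Wu [2], Li and Wu [1] showed that a least-squares problem yields a maximizer when the samples are linearly independent. For large data they truncate this problem to tubal rank $r$ and solve it with $q$ randomized power iterations. Their main theorem [1, Theorem 6] compares the truncated solution space $\mathbb S$ with the computed space $\widetilde{\mathbb S}$. It asserts that, with high probability,

$$\sin\angle(\mathbb S,\widetilde{\mathbb S})\le\sqrt2\,(\mu+2)\,\big\|(\widetilde{\mathcal X}^T)^\dagger\big\|\,\frac{\sigma_1\sigma_{r+1}}{\sigma_r}.\tag{1}$$

Here $\mu\ge1$, $\widetilde{\mathcal X}$ is the computed rank-$r$ approximation of the data, and each singular value comes from the least favourable Fourier slice. The right side exceeds one whenever $\sigma_{r+1}/\sigma_r\ge1/4$, however large $q$ is.

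More is known for matrices. Boutsidis and Magdon-Ismail [3] give a geometric rate for one right-hand side without oversampling. The accuracy of the underlying singular vectors is studied in [4, 5]. If $g$ is the relative gap at the truncation point, Krylov methods find the leading singular space with about $r/\sqrt g$ products [6–8]. Frostig et al. [9] and Allen-Zhu and Li [10] avoid that space altogether. Given a cutoff $\tau$, the latter method uses about $1/g$ ridge regressions for each right-hand side. Lower bounds are known for leading eigenvectors [11, 12] and linear systems [12–14]. We know of no earlier work that determines the cost of truncated least squares jointly in the rank, the gap and the number of right-hand sides.

Our contributions are the following.

- For the algorithm of [1], we replace (1) by a bound that decays like $(\sigma_{r+1}/\sigma_r)^{2q+1}$ (Theorem 1). We also show that (1) cannot hold without a factor that depends on the labels.
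- We give two algorithms that reach the same subspace with fewer products (Theorems 2 and 3). As in [9, 10], they take the cutoff as an input.
- We prove a lower bound for all adaptive randomized algorithms (Theorem 4). It matches Theorem 2 up to a constant for a bounded number of classes, and Theorem 3 up to one logarithm in general.

**Table 1.** Products with the data for $d+1$ classes, logarithms omitted

| Method | Cost |
|---|---|
| Algorithm of [1], by Theorem 1 | $r/g$ |
| Krylov SVD [6–8] | $r/\sqrt g$ |
| Ridge regressions by conjugate gradients [10] | $d\sigma_1/(\tau g)$ |
| Theorem 3 and the lower bound of Theorem 4 | $r+\sqrt{rd/g}$ |

Section 2 collects preliminaries. Section 3 analyses the algorithm of [1], Section 4 develops the faster algorithms, and Section 5 proves the lower bound. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the spectral norm, $P_F$ for the orthogonal projector onto the range of $F$, and $T_j$ for the Chebyshev polynomial of degree $j$. The symbols $C,C_i,c_i$ and the constants in $O(\cdot)$ are positive and absolute. Arithmetic is exact.

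### 2.2 The t-product

A discrete Fourier transform along the third mode turns a real tensor with $n_3$ frontal slices into $n_3$ complex matrices, its *Fourier slices*. The t-product $*$, transpose, pseudoinverse and t-SVD act on these slices as the matrix product, conjugate transpose, pseudoinverse and SVD. The angle used in [1] is

$$\sin\angle(\operatorname{span}\mathcal F,\operatorname{span}\widetilde{\mathcal F})=\max\|P_F-P_{\widetilde F}\|,$$

where an unlabelled maximum always runs over the Fourier slices. We therefore describe algorithms on one slice.

The *cost* of an algorithm is the number of t-products of the data tensor or its transpose with a single lateral slice. Each of these is one matrix–vector product in every Fourier slice.

### 2.3 The truncated closed-form solution

Let $\mathcal X\in\mathbb R^{n_1\times m\times n_3}$ hold $m$ samples from $d+1$ classes. Let $Y\in\mathbb R^{m\times d}$ be an orthonormal basis of the centred class indicators, and let $\overline{\mathcal Y}$ have all Fourier slices equal to $Y$. The closed-form solution of [1] is the span of $(\mathcal X^T)^\dagger*\overline{\mathcal Y}$, and its truncation is $\mathbb S=\operatorname{span}\{(\mathcal X_r^T)^\dagger*\overline{\mathcal Y}\}$.

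Consider a Fourier slice $X$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and rank-$r$ truncated SVD $X_r$. Put

$$A=XX^H,\quad B=XY,\quad F=(X_r^H)^\dagger Y,\quad B_2=(X-X_r)Y,\quad \rho=\|B_2F^\dagger\|.$$

Then $B=AF+B_2$. We assume that $\sigma_r>\sigma_{r+1}$ and $\operatorname{rank}F=d$, so that $\mathbb S$ is well defined and has dimension $d$. Independence of the samples is not needed.

The labels enter our bounds only through $\rho$. With $\overline F=(X^H)^\dagger Y$ we have $B_2=A(\overline F-F)$. Hence $\rho\le\sigma_{r+1}^2\|(\overline F-F)F^\dagger\|$, where the last norm is the relative error caused by truncation.

**Lemma 1.** *For every $n_1\times d$ matrix $\widetilde F$, we have $\|P_F-P_{\widetilde F}\|\le\|(\widetilde F-F)F^\dagger\|$.*

*Proof.* We may assume that the right side is less than one. Then $\widetilde F$ has rank $d$, so the left side equals $\|(I-P_{\widetilde F})P_F\|=\|(I-P_{\widetilde F})(F-\widetilde F)F^\dagger\|$. ∎

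## 3 A convergent error bound for the randomized algorithm

### 3.1 The randomized algorithm

> **Algorithm 1** (Li and Wu [1]). **Input:** rank $r$, oversampling $p$, iteration count $q$.
> 1. Draw a Gaussian tensor with $r+p\le\min\{n_1,m\}$ lateral slices. Let $W$ be its Fourier slice.
> 2. Let $\Pi$ project onto the range of the Q-factor of $A^qXW$.
> 3. Return $\widetilde F=(\widetilde X^H)^\dagger Y$, where $\widetilde X=(\Pi X)_r$.

The Gaussian tensor may have independent entries throughout, or only in its first frontal slice with zeros elsewhere, as in [15]. In both cases $W$ is a multiple of a standard real or complex Gaussian matrix.

### 3.2 Theoretical analysis

The first lemma adapts the argument of Halko, Martinsson and Tropp [16]. An extra step is needed because $W$ may be real while $X$ is complex.

**Lemma 2.** *Let $W$ be a standard real or complex Gaussian $m\times\ell$ matrix, let $s\le\min\{m,\ell-2\}$, and let $t\ge e$. Suppose that the range of an orthogonal projector $\Pi$ contains that of $\varphi(A)XW$, for a fixed polynomial $\varphi$. With probability at least $1-2t^{-(\ell-s)}$,*

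$$\|(I-\Pi)\varphi(A)X_s\|\le3\ell t\sqrt{\ln t}\;\|\varphi(A)(X-X_s)\|_F.$$

*Proof.* Put $\nu=\ell-s$. Split the right singular vectors as $[V_1,V_2]$ after column $s$, and set $W_i=V_i^HW$.

By Takagi's factorization, a unitary change of the columns $v_i$ of $V_1$ makes $V_1^TV_1$ diagonal. This does not alter $\|W_1^\dagger\|_F$. Now $v_i^Hv_j=v_i^Tv_j=0$ for $i\ne j$, so the rows of $W_1$ are independent even when $W$ is real.

Condition on all rows but one, and project that row onto a $(\nu+1)$-dimensional space orthogonal to the others. The squared length of the projection is $\sum\lambda_j\xi_j^2$, with independent standard real normals $\xi_j$, $0\le\lambda_j\le1$ and $\sum\lambda_j=\nu+1$. Such a vector $\lambda$ is a convex combination of zero–one vectors with $\nu+1$ ones. By convexity,

$$\mathbb E\Big(\sum\lambda_j\xi_j^2\Big)^{-\nu/2}\le\mathbb E(\chi^2_{\nu+1})^{-\nu/2}=\frac{2^{-\nu/2}\sqrt\pi}{\Gamma((\nu+1)/2)}\le1.$$

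Thus $W_1$ has full row rank almost surely. The quantity $\|W_1^\dagger\|_F^2$ is the sum of the inverse squared distances of each row from the span of the others. The inequalities of Minkowski and Markov give $\|W_1^\dagger\|_F\le t\sqrt s$, except with probability $t^{-\nu}$.

Let $D=\varphi(A)XV_2$. Gaussian concentration gives $\|DW_2\|_F\le(\sqrt\ell+\sqrt{2\nu\ln t})\|D\|_F$, except with probability $t^{-\nu}$. The lemma follows because $I-\Pi$ annihilates $\varphi(A)XWW_1^\dagger=\varphi(A)XV_1+DW_2W_1^\dagger$. ∎

**Lemma 3.** *Let $\Pi$ be any orthogonal projector, $\omega=\|(I-\Pi)X_r\|/\sigma_r$ and $\gamma=\sigma_{r+1}/\sigma_r$. For $\widetilde X=(\Pi X)_r$ and $\widetilde F=(\widetilde X^H)^\dagger Y$,*

$$\|P_F-P_{\widetilde F}\|\le\frac{2(1+\rho/\sigma_r^2)}{1-\gamma^2}\,\omega.$$

*Proof.* We may assume $\omega<(1-\gamma^2)/2$. Let $E=P_{X_r}$. Let $\widetilde U$ hold the $r$ leading left singular vectors of $\Pi X$, so that $\Pi A\widetilde U=\widetilde U\Theta$ with $\Theta$ diagonal. Testing $\Pi X$ on the row space of $X_r$ gives $\Theta\succeq\sigma_r^2(1-\omega^2)I$. Put

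$$Z=(I-E)\widetilde U=(I-E)\Pi A\widetilde U\Theta^{-1},\qquad R=(I-\Pi)A\widetilde U\Theta^{-1}.$$

Insert $A\widetilde U=AZ+X_rX_r^H\widetilde U$ in both expressions. We have $\|AZ\|\le\sigma_{r+1}^2\|Z\|$ and $\|X_r^H\widetilde U\Theta^{-1/2}\|\le1$. Also $(I-E)\Pi X_r=-(I-E)(I-\Pi)X_r$. Hence both $\|Z\|$ and $\|R\|$ are at most $(\gamma^2\|Z\|+\omega)/(1-\omega^2)$, and so both are at most

$$\zeta=\frac{\omega}{1-\gamma^2-\omega^2}\le\frac{4\omega}{3(1-\gamma^2)}.$$

Since $\widetilde F=\widetilde U\Theta^{-1}\widetilde U^H(AF+B_2)$ and $A\widetilde U\Theta^{-1}=\widetilde U+R$,

$$\widetilde F-F=-(I-\widetilde U\widetilde U^H)F+\widetilde UR^H(I-\Pi)F+\widetilde U\Theta^{-1}Z^HB_2.$$

Moreover $F=EF$, $\|(I-\widetilde U\widetilde U^H)E\|=\|Z\|$ and $\|(I-\Pi)E\|\le\omega\le1/2$. Thus $\|(\widetilde F-F)F^\dagger\|\le\zeta(\frac32+\frac43\rho/\sigma_r^2)$, and Lemma 1 applies. ∎

**Theorem 1.** *Let $0\le j\le p-2$ and $t\ge e$. With probability at least $1-2n_3t^{-(p-j)}$, Algorithm 1 satisfies*

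$$\sin\angle(\mathbb S,\widetilde{\mathbb S})\le6(r+p)\,t\sqrt{\ln t}\;\max\ \frac{1+\rho/\sigma_r^2}{1-\gamma^2}\bigg(\sum_{i>r+j}\Big(\frac{\sigma_i}{\sigma_r}\Big)^{4q+2}\bigg)^{1/2}.$$

*Proof.* We have $\omega\le\sigma_r^{-2q-1}\|(I-\Pi)A^qX_{r+j}\|$. Apply Lemma 2 with $\varphi(x)=x^q$ and $s=r+j$, then Lemma 3, and take a union bound over the slices. ∎

**Remark 1.** Some dependence on the labels is necessary, so (1) is false as stated. Take $n_3=d=1$, $r=2$, $p=4$ and $X=\operatorname{diag}(1,1,\gamma,\dots,\gamma)$ of order eight. After an orthogonal change of the sample coordinates, the label vector is $ae_1+\sqrt{1-a^2}\,e_3$ with $a>0$. Then $\mathbb S=\operatorname{span}e_1$.

The right side of (1) does not depend on $a$. For small $\gamma$ it is below $1/2$ with probability at least $0.9$. As $a\to0$, the output tends to $(\widetilde X^T)^\dagger e_3$. This vector is almost surely nonzero, because the sketch meets $\operatorname{span}\{e_1,e_2\}$ trivially and its law is invariant under rotations of the other coordinates. By symmetry between $e_1$ and $e_2$, its angle with $e_1$ is at least $\pi/4$ with probability at least $1/2$. For small $a$, therefore, (1) fails with probability at least $0.3$, whereas [1] allows $3e^{-4}$.

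## 4 Faster algorithms for the truncated solution

From now on each slice has a given cutoff $\tau>0$, equal on conjugate slices. For some $0<g\le1$ we assume:

> **(G)** At most $r$ singular values exceed $\tau$, and none lies in $(\tau/(1+g),\,(1+g)\tau)$.

We define $F,B_2,\rho$ and $\mathbb S$ by keeping the singular values above $\tau$. Cutoffs between $\sigma_{r+1}$ and $\sigma_r$ give the subspace of Section 3. In the proofs of this section we scale to $\tau=1$. Then $F=f(A)B$, where $f(x)=1/x$ for $x>1$ and $f(x)=0$ otherwise.

### 4.1 A polynomial approximation

The idea is to approximate $f$ uniformly near the cutoff and to interpolate it at the remaining eigenvalues. Balancing the two costs produces the square root in Table 1.

**Lemma 4.** *Let $0<g\le\delta\le1$ and $L\ge1$, and let $\Lambda\subset[1+g,\infty)$ have at most $k$ points. There is a real polynomial $\varphi$ of degree $O(k/\sqrt\delta+L\sqrt\delta/g)$ such that*

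$$|\varphi(x)|\le e^{-L}\ \text{ on }[0,1],\qquad|1-x\varphi(x)|\le e^{-L}/x\ \text{ on }[1+g,1+\delta]\cup\Lambda.$$

*Proof.* Put $\varepsilon=e^{-L}$, $\eta=g/(2\delta)$, $j=\lceil\delta^{-1/2}\rceil$ and

$$s(x)=xT_{j-1}(\sqrt x)^2=\tfrac x2\big(1+T_{j-1}(2x-1)\big).$$

This polynomial has degree $j$. On $[0,1]$ it satisfies $0\le s(x)\le x$. On $[1,\infty)$ it is increasing and $s(x)\ge x$. Also

$$s(1+g)\ge(1+g)\big(1+(j-1)^2g\big)\ge1+\eta,\qquad s(1+\delta)\le2\cosh^21<8.$$

(i) We first treat $s\le8$, using the amplification device of [17]. By Jackson's theorem there is a polynomial $u$ of degree $O(1/\eta)$ that maps $[0,1]$ into $[0,\frac14]$ and $[1+\eta,8]$ into $[\frac34,1]$. Set

$$p_0(s)=\big(1-(1-s/8)^K\big)\sum_{i>K/2}\binom Ki u(s)^i(1-u(s))^{K-i}.$$

By Hoeffding's inequality, the sum is within $e^{-K/8}$ of $0$ on the first interval and of $1$ on the second. For a suitable $K=O(L)$ we obtain $0\le p_0(s)\le\varepsilon s/2$ on $[0,1]$ and $0\le1-p_0(s)\le\varepsilon/8$ on $[1+\eta,8]$.

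(ii) Let $s_1,s_2,\dots$ be the values of $s$ on $\Lambda$ that exceed $8$. Expand $\prod_i(1-s/s_i)^{-1}=\sum_{l\ge0}b_ls^l$. Then $0\le b_l\le2^{l+k}8^{-l}$. With $K'=k+\lceil L\rceil+1$, set

$$p_1(s)=1-\prod_i(1-s/s_i)\sum_{l<K'}b_ls^l.$$

We have $p_1(s_i)=1$. The series converges on $[0,8]$, so $0\le p_1\le1$ there. On $[0,1]$,

$$p_1(s)\le\sum_{l\ge K'}b_ls^l\le2^{k+1}4^{-K'}s\le\varepsilon s/2.$$

(iii) Define $\varphi$ by

$$1-x\varphi(x)=\big(1-p_0(s(x))\big)\big(1-p_1(s(x))\big).$$

The right side equals one at $x=0$, so $\varphi$ is a polynomial. Its degree is $O(j(k+L/\eta))$, as claimed. On $[0,1]$ we have $0\le x\varphi(x)\le\varepsilon s(x)\le\varepsilon x$. At any other point under consideration, either $s(x)>8$ and the right side vanishes, or $x\le s(x)\le8$ and it lies in $[0,\varepsilon/8]$. ∎

### 4.2 A Krylov algorithm started from the labels

The next algorithm replaces $W$ in Algorithm 1 by $Y$ and keeps all iterates. It is a block form of the hybrid method of O'Leary and Simmons [18]. Our contribution is its rate.

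> **Algorithm 2.** **Input:** cutoff $\tau$, iteration count $q$.
> 1. Let $\Pi$ project onto the range of $[B,AB,\dots,A^qB]$.
> 2. Obtain $\widetilde X$ from $\Pi X$ by keeping the singular values above $\tau$.
> 3. Return $\widetilde F=(\widetilde X^H)^\dagger Y$.

**Theorem 2.** *Assume (G) and $q\ge C_0r$. Algorithm 2 has cost at most $(2q+2)d$ and satisfies*

$$\sin\angle(\mathbb S,\widetilde{\mathbb S})\le24\,\max\Big(1+\frac\rho{\tau^2}\Big)\exp\Big(-c_0\min\Big\{q\sqrt g,\ \frac{q^2g}r\Big\}\Big).$$

*In particular, the exponential factor is at most $e^{-L}$ for some $q=O\big(r+\sqrt{L(r+L)/g}\big)$.*

*Proof.* Each of the $q+1$ blocks needs one product with $X$ and one with $X^H$, which gives the cost.

Let $L=c_0\min\{q\sqrt g,q^2g/r\}$ and $\varepsilon=e^{-L}$. We may assume $\varepsilon\le1/24$. Use Lemma 4 with $k=2r$, taking for $\delta$ the point of $[g,1]$ nearest to $rg/L$. The degree is then $O(r+\sqrt{rL/g}+L/\sqrt g)$. This is less than $q$ when $C_0$ is large and $c_0$ is small.

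Put $\widetilde A=\Pi A\Pi$. Then $\widetilde F=f(\widetilde A)B$, and $\varphi(\widetilde A)B=\varphi(A)B$ whenever $\deg\varphi\le q$. By interlacing, $\widetilde A$ has at most $r$ eigenvalues above one. Let $\widetilde E$ be their spectral projector.

Since $\widetilde A$ may have eigenvalues inside the gap, we use two polynomials. Write $w(x)=1/\max\{1,x\}$.

- Let $\varphi_+$ come from Lemma 4, with $\Lambda$ the eigenvalues of $A$ above one. Then $|\varphi_+-f|\le\varepsilon w$ on $[0,1]$ and on the spectrum of $A$.
- Let $\varphi$ come from Lemma 4, with $\Lambda$ consisting of $1+g$ times the eigenvalues of $A$ and $\widetilde A$ above one. Put $\varphi_-(x)=(1+g)\varphi((1+g)x)$. Then $|\varphi_--f|\le2\varepsilon w$ on the spectrum of $A$ and at the eigenvalues of $\widetilde A$ above one.

Fix $y$, and put $b=By$, $z=(\widetilde F-F)y$, $a=\|w(A)b\|$ and $\widetilde a=\|w(\widetilde A)b\|$. For both signs,

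$$z=(f-\varphi_\pm)(\widetilde A)b+(\varphi_\pm-f)(A)b.$$

Use $\varphi_-$ for $\widetilde Ez$ and $\varphi_+$ for $(I-\widetilde E)z$. This gives $\|z\|\le3\varepsilon(a+\widetilde a)$.

To bound $\widetilde a$, let $v(x)=1-x\varphi_+(x)$, which has degree at most $q$. We have $v\ge1-\varepsilon$ on $[0,1]$ and $|v|\le(1+\varepsilon)w$ on the spectrum of $A$. Hence

$$(1-\varepsilon)\|(I-\widetilde E)b\|\le\|v(\widetilde A)b\|=\|v(A)b\|\le(1+\varepsilon)a.$$

Since $\|Fy\|\le a$, we get $\widetilde a\le\|\widetilde Fy\|+2a\le\|z\|+3a$. Therefore $\|z\|\le24\varepsilon a$. Finally $a\le\|Fy\|+\|B_2y\|\le(1+\rho)\|Fy\|$, and Lemma 1 applies. ∎

**Remark 2.** The data enter this deterministic bound only through $r$, $g$ and $\rho/\tau^2$. The dimensions and the gaps among the retained singular values play no role.

### 4.3 A randomized algorithm for many classes

Algorithm 2 pays for the distant eigenvalues once for each column of $Y$. We can instead remove them once for all columns. Fix an accuracy $0<\varepsilon<1$ and a number

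$$\kappa\ge\max\frac{mn_3(\sigma_1^2+\rho)}{\tau^2g\,\varepsilon}.$$

> **Algorithm 3** (scaled to $\tau=1$). **Input:** $r\le m$, $g$ and $\kappa$. Put $\delta=\min\{1,rg/d\}$, $h=\delta/4$ and $q=\lceil C\ln\kappa/\sqrt\delta\rceil$.
> 1. Draw a Gaussian $W$ with $r+2$ columns. Let $\Pi$ project onto the range of $[XW,AXW,\dots,A^qXW]$.
> 2. Let $(\widetilde U,\Theta)$ be the eigenpairs of $\Pi A\Pi$ with eigenvalues above $1+2h$. Put $P=\widetilde U\widetilde U^H$ and $A_P=(I-P)A(I-P)$.
> 3. Take $\varphi$ from Lemma 4 with gap $g/2$, width $\delta$, $L=C\ln\kappa$ and $\Lambda=\emptyset$.
> 4. Return $\widetilde F=\widetilde U\Theta^{-1}\widetilde U^HB+\varphi(A_P)(I-P)B$.

**Theorem 3.** *Assume (G). With probability at least $9/10$, Algorithm 3 satisfies $\sin\angle(\mathbb S,\widetilde{\mathbb S})\le\varepsilon$. Its cost is*

$$O\Big(\big(r+\sqrt{rd/g}\,\big)\ln\kappa\Big).$$

*Proof.* Since $d\le r$, we have $\delta\ge g$. The cost is $O((r/\sqrt\delta+d\sqrt\delta/g)\ln\kappa)$, which has the stated order.

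Let $E$ be the spectral projector of $A$ for $(1+h,\infty)$. Put $\beta=\|(I-\Pi)E\|$ and $a=\|A\|$. Apply Lemma 2 with the polynomial $T_q$, $s=r$ and $t=\sqrt{20n_3}$. Since $T_q(1+h)\ge e^{q\sqrt h}/2$, with probability at least $9/10$ every slice has

$$\beta\le6(r+2)\,t\sqrt{m\ln t}\;e^{-q\sqrt h}.$$

By the choice of $C$, this is smaller than any prescribed fixed power of $1/\kappa$.

(i) *The deflated space is almost invariant.* For $Z=(I-E)\widetilde U$ we have

$$Z\Theta=(I-E)\Pi AZ+(I-E)\Pi EA\widetilde U.$$

Thus $(1+2h)\|Z\|\le(1+h)\|Z\|+a\beta$, and $\|Z\|\le a\beta/h$. The residual $R=(I-\Pi)A\widetilde U$ satisfies $\|R\|\le(1+h)\|Z\|+a\beta\le2a\beta/h$.

Let $A'=PAP+A_P$. Then $A-A'=R\widetilde U^H+\widetilde UR^H$ has norm $\|R\|\le g/2$. By (G) and Weyl's inequality, $A'$ has no eigenvalue in $(1,1+g/2)$.

(ii) *No distant eigenvalue remains.* Suppose that $A_Pv=\lambda v$ with $\|v\|=1$ and $\lambda>1+4h$. Then $Pv=0$ and $\|(A-\lambda I)v\|\le\|R\|$. Hence $\|(I-E)v\|\le\|R\|/(3h)$ and $\|(I-\Pi)v\|\le\beta+\|R\|/(3h)$. The vector $\Pi v$ is orthogonal to $\widetilde U$, so

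$$\lambda=v^HAv\le1+2h+2a\big(\beta+\|R\|/(3h)\big)\le1+4h,$$

a contradiction. The spectrum of $A_P$ therefore lies in $[0,1]\cup[1+g/2,1+\delta]$.

(iii) *The error.* By (ii) and Lemma 4, $\widetilde F=(f(A')+M)B$ with $\|M\|\le\kappa^{-C}$. The function $f$ has Lipschitz constant at most $2/g$ on the union of the spectra of $A$ and $A'$. Expanding in the two eigenbases gives

$$\|f(A)-f(A')\|_F\le(2/g)\|A-A'\|_F\le(2/g)\sqrt{2r}\,\|R\|.$$

Since $\|BF^\dagger\|\le a+\rho$,

$$\|(\widetilde F-F)F^\dagger\|\le(a+\rho)\big(\kappa^{-C}+2\sqrt{2r}\,\|R\|/g\big)\le\varepsilon.$$

Lemma 1 completes the proof. ∎

## 5 A lower bound for all algorithms

We condition a random unitary matrix on the rare event that it has an isolated cluster of $d$ eigenvalues. We then show that finding such a cluster with few products is rarer still. The use of an ensemble whose unexplored part stays random goes back to [12].

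### 5.1 Auxiliary lemmas

The first lemma is an adaptive version of the determinant factorization of Bourgade, Hughes, Nikeghbali and Yor [19].

**Lemma 5.** *Let $U$ be a Haar unitary matrix of order $n\ge4$. Suppose that an algorithm makes $j\le n/2$ adaptive products with $U$ or $U^H$. Let $D_j$ be spanned by the inputs to $U$ and the outputs of $U^H$. Put $U_j=UP_{D_j}$ and $\ell(z)=\ln|\det(I-zU_j)|$. Then*

$$\mathbb E\,e^{2s\ell(z)}\le e^{8s^2j/n}\qquad(|z|\le1,\ |s|\le n/8).$$

*Proof.* First fix $|z|=1$. Given $i$ answers, $U$ maps $D_i^\perp$ to $(UD_i)^\perp$ by a Haar isometry. A redundant product leaves $U_i$ unchanged. Any other product gives $U_{i+1}=U_i+wv^H$, with unit vectors $v\in D_i^\perp$ and $w\in(UD_i)^\perp$. One of the two is chosen by the algorithm, and the other is uniform on its sphere.

Suppose that $I-zU_i$ is invertible, and put $x=(I-zU_i)^{-1}w$. The sum $x=w+zU_ix$ is orthogonal, so $\|P_{D_i^\perp}x\|=\|w\|$. Thus $w\mapsto P_{D_i^\perp}x$ is an isometry from $(UD_i)^\perp$ onto $D_i^\perp$. Consequently

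$$\det(I-zU_{i+1})=(1-\xi)\det(I-zU_i),\qquad\xi=zv^Hx,$$

where $\xi$ is conditionally a coordinate of a uniform unit vector in $\mathbb C^N$, with $N=\dim D_i^\perp\ge n/2$. In particular, invertibility persists almost surely.

The binomial series, the moments $\mathbb E|\xi|^{2l}=l!/(N)_l$ and Gauss's summation formula give

$$\mathbb E|1-\xi|^{2s}={}_2F_1(-s,-s;N;1)=\frac{\Gamma(N)\Gamma(N+2s)}{\Gamma(N+s)^2}\le e^{4s^2/N}.$$

The last step uses $(\ln\Gamma)''(x)\le2/x$ for $x\ge1$. Multiplying these conditional bounds proves the claim for $|z|=1$. Since $\|U_j\|\le1$, the function $\ell$ is the Poisson integral of its boundary values. Jensen's inequality extends the claim to $|z|<1$. ∎

For the next two lemmas, put $\varepsilon=e^{-L}$, $k=dL$ and $\alpha=k/n$. Assume, for a large constant $C_1$, that

$$L\ge C_1\ln n,\qquad n\ge C_1k,\qquad L\ge1,\qquad\alpha\le\psi\le\pi/4.\tag{2}$$

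Let $\Omega=(-\alpha,\alpha)\cup(-2\psi-\alpha,-2\psi+\alpha)$, and let $J=[-2\psi+\alpha,-\alpha]$ be the arc between its two parts. Let $\mathcal E$ be the event that $U$ has exactly $d$ eigenangles in $[-\varepsilon,\varepsilon]$ and no others in $\Omega$. On $\mathcal E$, let $\mathcal N$ be the invariant subspace of this cluster.

We use the trigonometric Remez inequality [20, Section 5.1]. It states that a real trigonometric polynomial of degree at most $n$, bounded by one in modulus outside a set of measure $b\le\pi/2$, is bounded by $e^{Cnb}$ everywhere.

**Lemma 6.** *We have $\mathbb P(\mathcal E)\ge e^{-C_2k^2}$, with $C_2$ independent of $C_1$. Given $\mathcal E$, the expected number of eigenangles in $J$ is at most $2n\psi$.*

*Proof.* By Weyl's formula, the eigenvalues form the determinantal process of the projection onto polynomials of degree less than $n$ in $L^2(d\theta/2\pi)$. This kernel dominates the one for degree less than $d$. The $d$-point correlation function is therefore at least $\prod_{a<b}|z_a-z_b|^2$. Choose $d$ subarcs of $[-\varepsilon,\varepsilon]$ whose lengths and consecutive spacings are $\varepsilon/d$. Integrating over them shows that the unordered $d$-tuples in $[-\varepsilon,\varepsilon]$ have correlation mass at least

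$$\big(\varepsilon/(2\pi d)\big)^{d^2}\ge e^{-2k^2}.$$

Given such a tuple, the other eigenvalues form the determinantal process of the polynomials that vanish on it. Let $G$ and $G_J$ be the compressions to this space of multiplication by $1_\Omega$ and $1_J$. The other eigenvalues avoid $\Omega$ with probability $\det(I-G)$, and $\operatorname{tr}G\le n|\Omega|/(2\pi)\le k$.

Let $v$ be a polynomial of degree less than $n$ with $\int_{\Omega^c}|v|^2d\theta=1$. Then $|v|^2\le1/|\Omega|$ outside a set of measure $2|\Omega|$. The Remez inequality gives $\int_\Omega|v|^2d\theta\le e^{O(k)}$. Every eigenvalue $\lambda$ of $G$ thus satisfies $1-\lambda\ge e^{-O(k)}$, and hence $\ln(1-\lambda)\ge-O(k)\lambda$. It follows that $\det(I-G)\ge e^{-O(k^2)}$, which proves the first claim.

Given also that $\Omega$ is avoided, the expected count in $J$ is $\operatorname{tr}((I-G)^{-1}G_J)$. Evaluate this trace in an eigenbasis of $G$. Each term is at most one, because $G_J\preceq I-G$. At most $2\operatorname{tr}G$ terms have $\lambda>1/2$, and the others sum to at most $2\operatorname{tr}G_J$. The total is at most $n(|\Omega|+|J|)/\pi\le2n\psi$. ∎

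**Lemma 7.** *Let $Y_0$ be the first $d$ columns of $I_n$. Suppose that an algorithm makes at most $c_1n$ products with $U$ or $U^H$ and returns a matrix $Z$. Then*

$$\mathbb P\big(\|Z-P_{\mathcal N}Y_0\|\le\sqrt\varepsilon\ \big|\ \mathcal E\big)\le1/10.$$

*Proof.* Given $\mathcal E$, the space $\mathcal N$ is uniformly distributed. Represent it as the range of a standard complex Gaussian $n\times d$ matrix $H$ with top square block $H_1$. Each row of $H_1$ has a standard exponential squared distance from the span of the others. So, with probability at least $0.96$, both $\|H_1^{-1}\|_F^2\le50d^2$ and $\|H\|_F^2\le50nd$. In that case

$$\sigma_{\min}(P_{\mathcal N}Y_0)\ge\sigma_{\min}(H_1)/\|H\|\ge n^{-2}.\tag{3}$$

Append the $d$ products $UZ$, and let $j\le c_1n+d$ be the total. Suppose that $\mathcal E$ and (3) hold and that $Z$ has the stated accuracy. Then, for all $y$,

$$\|(I-U_j)Zy\|=\|(I-U)Zy\|\le3\sqrt\varepsilon\,\|y\|\le6n^2\sqrt\varepsilon\,\|Zy\|.$$

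The matrix $K=I-U_j$ has positive semidefinite Hermitian part. Hence $\|(K+I/n)^{-1}\|\le n$, and $(K+I/n)^{-1}K$ is a contraction. By the last display, $d$ singular values of this contraction are at most $6n^3\sqrt\varepsilon$. Taking its determinant, with $z_0=n/(n+1)$, we obtain from (2)

$$\ell(z_0)-\ell(1)\ge d\big(L/2-\ln(6n^3)\big)-1\ge k/4.\tag{4}$$

Under the unconditioned Haar measure, Lemma 5 and the Cauchy–Schwarz and Markov inequalities bound the probability of (4) by $\exp(-sk/4+8s^2j/n)$. Take $s=8(C_2+3)k$. For large $C_1$ and small $c_1$ we have $s\le n/8$ and $j/n\le k/(64s)$. The probability is then at most $e^{-(C_2+3)k^2}$. By Lemma 6, its conditional probability given $\mathcal E$ is at most $e^{-3k^2}<0.05$. Adding the failure probability of (3) proves the lemma. ∎

### 5.2 The lower bound

Call an input *admissible* if every slice satisfies (G), $\operatorname{rank}F=d$, $\rho\le5\tau^2$ and $\sigma_1\le\tau/\varepsilon$. An algorithm is given the labels, the cutoffs and $r,g,\varepsilon$. It may use randomness and unlimited computation, but sees the data only through products.

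**Theorem 4.** *There are absolute constants $g_0,C_3,c_3>0$ with the following property. Let $r\ge4d$, $0<g\le g_0$ and $\varepsilon=e^{-L}\le(g/r)^{C_3}$, and put*

$$T=r+\sqrt{\frac{dL\,(r+dL)}g}.$$

*For some $n_1=m=O(T)$, any $n_3$ and any labels with $d+1$ classes, every algorithm that achieves $\sin\angle(\mathbb S,\widetilde{\mathbb S})\le\varepsilon$ with probability at least $9/10$ on all admissible inputs has worst-case cost at least $c_3T$.*

*Proof.* Let $Q$ be the cost. On inadmissible inputs we stop the algorithm after $Q$ products.

For a complex $n\times n$ matrix $X_0$, regarded as a real matrix of order $2n$, take the first Fourier slice to be $X_0\oplus5I_d$. After a fixed orthogonal change of the sample coordinates,

$$Y=\frac1{\sqrt2}\begin{bmatrix}Y_0\\I_d\end{bmatrix},\qquad F=\frac1{\sqrt2}\begin{bmatrix}F_0\\I_d/5\end{bmatrix}.$$

Here $F_0$ is the truncated solution for $(X_0,Y_0)$ at a cutoff below $5$. Let all other Fourier slices be $0\oplus5I_d$, with cutoff one. A unit of cost then provides one product with $X_0$ or $X_0^H$.

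If the algorithm succeeds, we normalize the lower block of its output to $I_d/5$. This recovers $F_0$ with error $O(\varepsilon(1+\|F_0\|)^2)$, provided $\varepsilon(1+\|F_0\|)$ is small, as it is below.

Let $M$ be a large constant, $g_0=M^{-4}$ and $n_0=\sqrt{k(r+k)/g}$, so that $n_0\ge M^2k$. In each of the following cases $n$ is of order $T$, and $n\le T\le3rL/g$. Conditions (2) hold once $M$ and $C_3$ are large. We draw $U$ conditioned on $\mathcal E$.

(i) *The case $n_0\ge Mr$.* Take

$$n=\lfloor n_0/130\rfloor,\qquad\psi=\frac{\max\{k,r/160\}}n,\qquad X_0=3I+\tfrac12\big(e^{i\psi}U+e^{-i\psi}U^H\big).$$

Then $\psi\alpha\ge50g$. The eigenvalues of $X_0$ are $3+\cos(\theta+\psi)$, where $\theta$ runs over the eigenangles of $U$. Those of the cluster lie within $\varepsilon$ of $x_0=3+\cos\psi$. All others are at distance at least $\psi\alpha/5$ from $x_0$, and they exceed $x_0$ only for $\theta\in J$. Both cutoffs $\tau_\pm=x_0\pm\psi\alpha/10$ lie in $[3,4]$ and are at distance at least $4g$ from the spectrum.

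If $\psi=\alpha$, then $J$ is a point. Otherwise, by Lemma 6 and Markov's inequality, $J$ contains at most $r/8$ eigenangles with probability at least $9/10$. The real matrix then has at most $2(r/8+d)+d\le r$ singular values above either cutoff. Also $\rho\le20$, so both inputs are admissible.

The two exact solutions $F_0$ differ by $X_0^{-1}P_{\mathcal N}Y_0$. Run the algorithm at both cutoffs, and multiply the difference of the recovered solutions by $x_0$. With probability at least $0.9\cdot0.8$, this gives $P_{\mathcal N}Y_0$ with error $O(\varepsilon)\le\sqrt\varepsilon$. It uses $4Q$ products with $U$ or $U^H$, so Lemma 7 gives $4Q>c_1n$.

(ii) *The case $n_0<Mr$.* Now $k\le r/M$. Take

$$n=\lfloor r/4\rfloor,\qquad\psi=\alpha,\qquad X_0=I-U,\qquad\tau=\alpha/4.$$

The singular values of the cluster are at most $\varepsilon$, and all others are at least $\alpha/2$. We have $2n+d\le r$, $\rho\le5\varepsilon$ and $\|F_0\|\le2n$. Hence the input is admissible.

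Since $Y_0-X_0^HF_0=P_{\mathcal N}Y_0$, one run and $d$ further products give this matrix with error $O(n^2\varepsilon)\le\sqrt\varepsilon$, with probability at least $9/10$. Lemma 7 gives $Q+d>c_1n$, and $d\le c_1n/2$ for large $M$. ∎

**Remark 3.** On admissible inputs with bounded $d$, Theorem 2 gives cost $O(T)$, so the optimal cost is $\Theta(T)$. For general $d$, Theorem 3 gives cost $O(T\ln\kappa)$, and $\ln\kappa=O(L+\ln n_3)$ in the setting of Theorem 4. In case (i) we have $\sigma_1\le2\tau$, so the square-root term is not caused by ill-conditioning.

## 6 Conclusion

We replaced the main error estimate of [1] by a corrected bound that converges geometrically. We also showed that, up to logarithms, computing the truncated discriminant subspace from a given cutoff costs $r+\sqrt{rd/g}$ products with the data. For small gaps this improves on a Krylov SVD by the factor $\sqrt{r/d}$.

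The lower bound is proved for $r\ge4d$, small $g$ and polynomially small $\varepsilon$. When the number of classes grows, one logarithmic factor separates it from the upper bound. We have not studied rounding errors or run numerical experiments. Whether the same savings are possible when only the rank is given, without a cutoff, is not settled here.
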